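\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\GG}{\mathbb G}
\newcommand{\vol}{\mathrm{vol}_d}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\aM}{\overline{\mathcal M}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Pixel counts of self-similar sets:\\ convergence, arithmeticity and classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Texture parameters of fractals are computed in practice by counting pixel configurations in binary images. We study these counts for self-similar sets in $\R^d$ that satisfy the open set condition, have dimension $s<d$ and lie in no hyperplane. For non-arithmetic sets, the leading term of each count does not depend on the position of the grid. If moreover the rotations generate a finite group, all rescaled counts converge, the box count among them. For arithmetic sets, some count always oscillates. Averaged over the placement of the grid, the rescaled counts all converge if and only if the set is non-arithmetic. This is a digital form of a conjecture of Lapidus, and it holds in every dimension. Averaged also over scales, the counts are complete invariants: they are proportional for two such sets if and only if each contains a similar copy of the other. These invariants can be estimated consistently from a single image, without a model for the discretization errors.
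\end{abstract}

\section{Introduction}

Box counting and the sausage method are the standard ways to read the dimension $s$ of a fractal $F\subset\R^d$ from an image. The first counts the pixels that meet $F$. The second measures the volume of the parallel sets $F_\eps$, and it also yields the Minkowski content $\lim_{\eps\searrow0}\eps^{s-d}\vol(F_\eps)$ if this limit exists. Since two numbers cannot describe the texture of a fractal, Spodarev, Straka and Winter \cite{SSW} proposed to classify fractals by their fractal curvatures \cite{Winter}. They estimate these by a regression of the intrinsic volumes of dilated binary images. For arithmetic self-similar sets the regression includes a periodic \emph{seasonal part}. Consistency is proved under a model for the errors, which are regarded as random because the set can be moved relative to the grid.

This approach raises three questions. How do the data really depend on the position of the grid? Does an arithmetic set always produce a seasonal part? And how far can texture parameters taken from images go in classifying fractals? We treat these questions for the family of all local pixel statistics.

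Let $P\subset\Z^d$ be a finite non-empty set, called a \emph{template}. In an image of $F$ with pixel size $\delta$, let $N_P$ be the number of translates of $P$ that contain a black pixel. For $P=\{0\}$ this is the box count. The data recorded in \cite{SSW} at a fixed pixel radius are linear combinations of such \emph{pixel counts}. Throughout, $F$ is self-similar, satisfies the open set condition, has dimension $s<d$ and lies in no hyperplane. We prove the following.

\begin{enumerate}
\item \emph{Convergence.} If $F$ is non-arithmetic, then $N_P$ differs from its mean over grid positions by $o(\delta^{-s})$, uniformly in the position. If in addition the rotations generate a finite group, then $\delta^sN_P$ converges to a positive limit. For arithmetic sets with a finite rotation group, the position can affect the leading term only if the inverse of the basic contraction ratio has a power that is a Pisot number (Theorem~\ref{thm:error}, Corollary~\ref{cor:limit}). For the Sierpi\'nski carpet it does.
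\item \emph{Arithmeticity.} If $F$ is arithmetic, then $\delta^sN_P$ fails to converge for some $P$. Averaged over positions and orientations of the grid, the counts $\delta^sN_P$ converge for all $P$ if and only if $F$ is non-arithmetic. In the arithmetic case, the common periods of their seasonal parts form the group generated by the ratios of the local symmetries of $F$ (Theorem~\ref{thm:season}, Corollary~\ref{cor:dichotomy}).
\item \emph{Classification.} Averaging also over scales gives numbers $\aM_P(F)$, which are motion invariant and homogeneous like fractal curvatures. For two such sets $F$ and $F'$, the families $(\aM_P(F))_P$ and $(\aM_P(F'))_P$ are proportional if and only if each set contains a similar copy of the other (Theorem~\ref{thm:class}). Each $\aM_P(F)$ can be estimated consistently from one image (Theorem~\ref{thm:est}).
\end{enumerate}

For non-arithmetic sets, limits of the first kind are known for packing and covering numbers (Lalley \cite{Lalley}) and for the parallel volume (Gatzouras \cite{Gatzouras}). These quantities involve no grid, and we are not aware of a corresponding result for the box count. The additional difficulty is one of equidistribution. We handle it by adapting the renewal arguments with which Li and Sahlsten \cite{LS} and Rapaport \cite{Rapaport} proved Fourier decay of self-similar measures. Pisot numbers enter as they do in the work of Salem \cite{Salem}.

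The second result is a counterpart of the conjecture of Lapidus \cite{Lapidus} that non-trivial arithmetic self-similar sets have no Minkowski content. That statement was proved on the line by Kombrink and Winter \cite{KW}. In higher dimensions it was proved for non-integer $s$ when a certain restricted parallel volume is piecewise polynomial \cite{KPW}, and for some families of planar dusts \cite{FL1,FL2}. We do not decide the conjecture for the Euclidean ball. Our result replaces the ball by the family of all templates, and it then needs no hypothesis on the geometry of the parallel sets. If some empty ball inside the open set touches $F$ in $d+1$ affinely independent points, we show that convex bodies arbitrarily close to the ball already exhibit the oscillation (Theorem~\ref{thm:convex}).

The second and third results rest on the distribution of the views of $F$ through a small window. This is a set-valued relative of the tangent distributions of Bandt and Graf \cite{Graf}, which we identify by Matheron's hitting functional \cite{Matheron}. Hochman \cite{Hochman} used such distributions to prove rigidity of $\times m$ invariant measures. We also need a commensurability statement for local symmetries. Statements of this type are due to Feng and Wang \cite{FW} on the line and to Elekes, Keleti and M\'ath\'e \cite{EKM} under strong separation.

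Section~\ref{sec:prelim} introduces the pixel counts and collects the tools. The main results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:outlook} lists what remains open.

\section{Self-similar sets and pixel counts}\label{sec:prelim}

Write $\GG$ for the group of linear maps $g=|g|R$ with $|g|>0$ and $R\in\mathrm O(d)$. We equip it with a bi-invariant metric. The ratio of an affine similarity $f$ is also denoted by $|f|$. Integration $dR$ refers to the Haar probability measure on $\mathrm O(d)$, and $A-B$ is the set of differences. The constants $c,C>0$ may depend on the sets, templates and frequencies under consideration, but not on the grid.

\paragraph{Self-similar sets.}
Let $S_i(x)=A_ix+b_i$, $i=1,\dots,N$, where $N\ge2$, $A_i\in\GG$ and $r_i:=|A_i|<1$. Let $F=\bigcup_iS_iF$ be the attractor and let $s$ solve $\sum_ir_i^s=1$. We assume throughout:
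\begin{itemize}
\item[(A1)] There is a bounded open set $W\ne\emptyset$ whose images $S_iW$ are disjoint subsets of $W$ (open set condition).
\item[(A2)] $s<d$, and $F$ is not contained in a hyperplane.
\end{itemize}
Let $G\subset\GG$ be the closed group generated by the $A_i$, and let $\Gamma\subset(0,\infty)$ be the multiplicative group generated by the $r_i$. The set $F$ is \emph{arithmetic} if $\Gamma=h^\Z$ for some $h\in(0,1)$. It has a \emph{finite rotation group} if the maps $A_i/r_i$ generate a finite group. A \emph{dilation} is a positive multiple of the identity $I$. If $F$ is non-arithmetic and has a rotation group of finite order $m$, then $G$ contains the maps $r_i^mI$, and hence all dilations.

For a word $w=w_1\dots w_n$ put $S_w=S_{w_1}\cdots S_{w_n}$, and define $A_w$ and $r_w$ in the same way. For $0<r<1$, let $\Sigma(r)$ consist of the words with $r_w\le r$ all of whose proper prefixes have ratio greater than $r$. Then $\sum_{w\in\Sigma(r)}r_w^s=1$. Put $r_{\min}:=\min_ir_i$.

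We recall some known facts. By \cite{Hutchinson}, $0<\cH^s(F)<\infty$. The normalized restriction $\mu$ of $\cH^s$ to $F$ gives mass comparable to $r^s$ to balls of radius $r\le1$ centred in $F$. Thus $\vol(F_\eps)$ is comparable to $\eps^{d-s}$ for $\eps\le1$. By \cite{Schief} we can choose $W$ to meet $F$, and then $F\cap W$ is dense in $F$. Since $F\subset\overline W$,
\begin{equation}\label{eq:local}
F\cap S_wW=S_w(F\cap W)\qquad\text{for all words }w .
\end{equation}
There is a $\gamma>0$ such that
\begin{equation}\label{eq:overlap}
\vol\big((S_iF)_\eps\cap(S_jF)_\eps\big)\le C\eps^{d-s+\gamma},\qquad i\ne j,\ \eps>0,
\end{equation}
see \cite[Corollary 5.6.3]{Winter} or \cite[(3.5)]{KPW}. Finally,
\begin{equation}\label{eq:hyper}
\beta(\eta):=\sup\{\mu(H_\eta):H\text{ a hyperplane}\}\to0\qquad\text{as }\eta\searrow0 .
\end{equation}
Indeed, by (A2) and compactness there is an $n$ such that every sufficiently thin slab misses one of the sets $S_wF$ with $w$ of length $n$. Iterating this gives \eqref{eq:hyper}.

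\paragraph{Digital images and pixel counts.}
A \emph{grid} is a pair $(g,u)\in\GG\times\R^d$. Its pixels are the sets $g(z+u+[0,1)^d)$, $z\in\Z^d$. So $|g|$ is the pixel size, $g/|g|$ the orientation and $u$ the position. A pixel is black if it meets $F$. For a template $P$, let $N_P(g,u)$ be the number of $z\in\Z^d$ for which $z+P$ contains a black pixel:
\[
N_P(g,u)=\#\Big((\Z^d+u)\cap\big(g^{-1}F-P-[0,1)^d\big)\Big).
\]
The configuration that is black on $P_1\ne\emptyset$ and white on $P_0$ occurs $\sum_{J\subset P_1}(-1)^{\#J+1}N_{P_0\cup J}$ times, where $N_\emptyset=0$. Hence the pixel counts determine the output of every local algorithm in the sense of \cite{Svane} that gives no weight to the white configuration. With $B_P:=P+[0,1]^d$, put
\[
M_P(g):=|g|^{s-d}\,\vol(F-gB_P),\qquad M_P^\iso(\delta):=\int M_P(\delta R)\,dR .
\]
By \eqref{eq:kneser} below, $M_P(g)$ is the mean of $|g|^sN_P(g,u)$ over $u\in[0,1]^d$.

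\paragraph{Dilation by cubes.}
A \emph{block set} $B$ is a finite union of translates of one closed axis-parallel cube $Q$. Let $B^{\pm\eta}$ be obtained by scaling each of these cubes about its centre by the factor $1\pm\eta$. For compact $X$ and $t\ge1$ we have Kneser's inequality $\vol(X+tQ)\le t^d\,\vol(X+Q)$. It is obvious on the line and follows in general one coordinate at a time. Consequently
\begin{equation}\label{eq:kneser}
|g|^{s-d}\,\vol\big((F-gB^{+\eta})\setminus(F-gB^{-\eta})\big)\le C\eta,\qquad |g|\le1,\ \eta\le\tfrac12 .
\end{equation}
Let $\nu_g$ be the measure with density $|g|^{s-d}\Ind_{F-gB}$. For $|g|,|g'|\le1$ and every hyperplane $H$,
\begin{equation}\label{eq:nu}
c\le\|\nu_g\|\le C,\qquad \|\nu_g-\nu_{g'}\|\le C\|g^{-1}g'-I\|,\qquad \nu_g(H_\eta)\le C\beta(\eta+C|g|).
\end{equation}
The second bound follows from \eqref{eq:kneser}. The third holds because the density of $\nu_g$ at $y$ is at most $C|g|^{-d}$ times the $\mu$-measure of the ball of radius $C|g|$ about $y$.

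\begin{lemma}\label{lem:split}
Let $B$ be a bounded Borel set. For $L\ge1$ and $L|g|<1$,
\[
|g|^s\Big\|\sum_{w\in\Sigma(L|g|)}\Ind_{g^{-1}S_wF-B}-\Ind_{g^{-1}F-B}\Big\|_{L^1}\le CL^{-\gamma}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:overlap}, replacing the indicator belonging to a word $v$ by the sum of those belonging to $v1,\dots,vN$ causes an error of at most $Cr_v^s(|g|/r_v)^\gamma$. This is done for all $v$ with $r_v>L|g|$. The sum of $r_v^s$ over the words with $r_v$ in an interval $[t,2t]$ is bounded independently of $t$, so the errors add up to at most $CL^{-\gamma}$.
\end{proof}

A single replacement gives $M_P^\iso(\delta)=\sum_ir_i^sM_P^\iso(\delta/r_i)+O(\delta^\gamma)$. By the classical renewal theorem \cite[Chapter XI]{Feller} and \eqref{eq:nu}, there is a continuous function $p_P>0$ with
\begin{equation}\label{eq:season}
M_P^\iso(\delta)-p_P(\delta)\to0\quad\text{as }\delta\searrow0,\qquad p_P(t\delta)=p_P(\delta)\quad\text{for }t\in\Gamma .
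\end{equation}
We call $p_P$ the \emph{seasonal part}. It is constant if $F$ is non-arithmetic. In all cases the \emph{pixel content}
\[
\aM_P(F):=\lim_{\delta\searrow0}\frac1{|\log\delta|}\int_\delta^1M_P^\iso(\eps)\,\frac{d\eps}\eps
\]
exists in $(0,\infty)$, and $\aM_P(fF)=|f|^s\aM_P(F)$ for every similarity $f$.

\paragraph{Renewal for the linear parts.}
If $F$ is non-arithmetic, then $g\mapsto|g|$ maps the Lie group $G$ onto $(0,\infty)$. So $G$ contains a subgroup $\{e^{tX}:t\in\R\}$ with $X-I$ skew-symmetric, and the sets $\{g\in G:|g|=t\}$ are Haar null. The next lemma is a renewal theorem of the kind used in \cite{Rapaport}. We include a proof, which follows the classical argument based on the Choquet--Deny theorem \cite[Chapter XI]{Feller}.

\begin{lemma}\label{lem:renewal}
Let $F$ be non-arithmetic and $\chi:=\sum_ir_i^s\Ind_{[1,1/r_i)}$. There is a Haar measure $m_G$ on $G$ such that, for every $L\ge1$ and every continuous function $\phi$ on $G$,
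\[
\sum_{w\in\Sigma(L|g|)}r_w^s\,\phi(A_w^{-1}g)\to\int_G\phi(x)\chi(L|x|)\,m_G(dx)\qquad\text{as }|g|\to0,\ g\in G.
\]
\end{lemma}

\begin{proof}
We first note that for any $g_1,\dots,g_n\in G$ there is a $y\in G$ such that all $yg_j$ are as close as we wish to the semigroup $\{A_w\}$. Approximate the $g_j$ by products of at most $\ell$ factors $A_i^{\pm1}$. Choose $m\ge1$ such that all $A_i^m$ are very close to the dilations $r_i^mI$, and put $y=A_1^{m\ell}\cdots A_N^{m\ell}$. The factors $A_i^m$ almost commute with everything, so they can be moved to cancel the negative powers.

Next let $H$ be bounded and uniformly continuous on $G$, with $H(y)=\sum_ir_i^sH(A_iy)$. We show that $H$ is constant. Fix $a\in G$, and let $M=\sup_y(H(ya)-H(y))$ be approached along $y_n$. Along a subsequence, $H(\,\cdot\,y_n)\to H_*$ locally uniformly and $y_nay_n^{-1}\to a_*$. The function $H_*(ya_*)-H_*(y)$ satisfies the same equation as $H$ and attains its maximum $M$ at $I$. Therefore it equals $M$ at all points $A_w$. Apply the first paragraph to $I,a_*,\dots,a_*^{n-1}$ and sum. This gives $nM\le2\|H\|_\infty$ for every $n$, so $M\le0$. Since $a$ was arbitrary, $H$ is constant.

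Now let $U_g=\sum_wr_w^s\delta_{A_w^{-1}g}$, summed over all finite words. The masses $U_g\{t\le|x|\le2t\}$ are bounded uniformly in $t$ and $g$. Every vague limit $U$ as $|g|\to0$ equals $\sum_ir_i^s(A_i^{-1})_*U$. For $\psi\in C_c(G)$, the previous paragraph applies to $H(y)=\int\psi(y^{-1}x)\,U(dx)$. So $U$ is left invariant. The sum in the lemma equals
\[
\sum_ir_i^s\int\phi(A_i^{-1}x)\,\Ind\{L|x|<1\le L|x|/r_i\}\,U_g(dx),
\]
which tends to $\int\phi(x)\chi(L|x|)\,U(dx)$ along the chosen sequence. The case $\phi=1$ fixes the normalization of $U$, so $U$ does not depend on the sequence.
\end{proof}

\paragraph{Local similarities.}
A similarity $f$ is a \emph{local similarity from $F$ to $F'$ on $U$} if $U$ is an open set meeting $F$ and $f(F\cap U)=F'\cap f(U)$. If $F'=F$, we speak of a \emph{local symmetry}. By \eqref{eq:local}, each $S_w$ is a local symmetry on $W$. Let $\Gamma^*$ be the group generated by the ratios of all local symmetries of $F$.

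\begin{proposition}\label{prop:sym}
The group $\Gamma$ has finite index in $\Gamma^*$, and every coset contains the ratio of a local symmetry. If $F$ contains no line segment, then $F$ has only countably many local symmetries.
\end{proposition}

\begin{proof}
If $f$ is a local symmetry on $U$, then $S_wW\subset U$ for some $w$, and $fS_w$ is a local symmetry on $W$. As $F\cap W$ is dense in $F$, the map $fS_wf'$ is a local symmetry for every local symmetry $f'$. Inverses are local symmetries too. So the cosets of $\Gamma$ containing ratios of local symmetries form a group.

Fix an open ball $B_0$ centred in $F$ with $\overline{B_0}\subset W$. If $f$ is a local symmetry on $W$ with $|f|\le1$, then $f(B_0)$ contains a set $S_vW$ with $r_v\ge c|f|$. Thus $f^{-1}S_v$ belongs to the family $\Phi$ of local symmetries on $W$ that map $W$ into $B_0$ and have ratio at least $c$. This family is relatively compact. Every local symmetry has the form $S_v\phi^{-1}S_w^{-1}$ with $\phi\in\Phi$. It remains to show that $\Phi$ has finitely many ratios, and is finite if $F$ contains no segment.

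Otherwise we can take a convergent sequence $\phi_n\in\Phi$ with distinct ratios, respectively with distinct terms. The maps $f_n=\phi_{n+1}^{-1}\phi_n$ tend to the identity and are local symmetries on $B_0$ for large $n$. Consider the pairs of an open ball $B_1\subset B_0$ meeting $F$ and a linear subspace $V$ such that $(x+V)\cap B_1\subset F$ for all $x\in F\cap B_1$. Choose one with $\dim V$ maximal. Then $V\ne\R^d$ since $s<d$, and $V=\{0\}$ if $F$ contains no segment. We claim that
\begin{equation}\label{eq:claim}
f_n(p)-p\in V\quad\text{for large }n,
\end{equation}
whenever $p\in B_1$ is the fixed point of a map $T=S_w$.

Take $p$ as the origin and let $B_2\subset B_1$ be an open ball about $p$. By \eqref{eq:local}, $Z:=\bigcup_mT^{-m}(F\cap B_2)$ is closed, agrees with $F$ on $B_2$ and satisfies $TZ=Z$. Along a subsequence the orthogonal parts of $T^m$ tend to $I$, which shows that $Z+V=Z$. By maximality, $V$ is the largest subspace with this property. In particular $TV=V$. Write $f_n(0)=v_n+b_n$ with $v_n\in V$ and $b_n\perp V$. For large $n$, the map $f_n-v_n$ is a local symmetry of $Z$ on $\frac12B_2$.

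Suppose that $b_n\ne0$ infinitely often. Given $\eta>0$, choose $m_n\to\infty$ with $r_w\eta\le|T^{-m_n}b_n|\le\eta$. The maps $T^{-m_n}(f_n-v_n)T^{m_n}$ are local symmetries of $Z$ on balls that exhaust $\R^d$. Along a subsequence they converge to a translation by a vector $b\perp V$ with $0<|b|\le\eta$. Hence $Z+b=Z$. The closed group of periods of $Z$ in $V^\perp$ is therefore not discrete, and it contains a line. This contradicts the maximality of $V$ and proves \eqref{eq:claim}.

The fixed points of the maps $S_w$ are dense in $F$, and $F\cap B_1$ contains a similar copy of $F$. By (A2), we can apply \eqref{eq:claim} to $d+1$ affinely independent points. So for large $n$ we have $f_n(x)-x\in V$ for all $x$. The linear part of $f_n$ then has the eigenvalue $1$, whence $|f_n|=1$. If $V=\{0\}$, then $f_n$ is the identity. Both conclusions contradict the choice of the $\phi_n$.
\end{proof}

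\section{Asymptotics of the pixel counts}\label{sec:main}

\subsection{The digitization error}

The error caused by the position of the grid is measured by
\[
e_P(g):=\sup_{u\in\R^d}\big||g|^sN_P(g,u)-M_P(g)\big| .
\]
For a block set $B$ and $k\in\Z^d$, put
\[
\Theta_k(g):=|g|^s\int_{g^{-1}F-B}e^{-2\pi i\langle k,x\rangle}\,dx=\widehat{\nu_g}(g^{-\top}k).
\]
This function is continuous, and it is bounded on $\{|g|\le1\}$. Since $g^{-1}S_wF$ is a translate of $(A_w^{-1}g)^{-1}F$, Lemma~\ref{lem:split} yields
\begin{equation}\label{eq:rec}
\Theta_k(g)=\sum_{w\in\Sigma(L|g|)}r_w^s\,e^{-2\pi i\langle k,g^{-1}S_w(0)\rangle}\,\Theta_k(A_w^{-1}g)+O(L^{-\gamma}).
\end{equation}

\begin{lemma}\label{lem:average}
Let $k\ne0$ and let $X-I$ be skew-symmetric. Then $\int_0^1|\Theta_k(e^{-tX}g)|\,dt\to0$ as $|g|\to0$, $g\in\GG$.
\end{lemma}

\begin{proof}
Fix $M\ge1$, and put $\tau=M|g|$ and $\xi=g^{-\top}k$. For $0\le t\le\tau$ we have $(e^{-tX}g)^{-\top}k=\xi+tX^\top\xi+O(M^2|g|)$. The measures $\nu_g$ live in a fixed bounded set, so \eqref{eq:nu} gives
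\[
\Theta_k(e^{-tX}g)=\widehat{\nu_g}(\xi+tX^\top\xi)+O(M^2|g|).
\]
Moreover $\tau|X^\top\xi|\ge\tau|\xi|\ge M$. With $e$ the direction of $X^\top\xi$, it follows that
\begin{align*}
\frac1\tau\int_0^\tau|\widehat{\nu_g}(\xi+tX^\top\xi)|^2dt
&\le\iint\min\Big\{1,\frac1{M|\langle e,y-y'\rangle|}\Big\}\,\nu_g(dy)\,\nu_g(dy')\\
&\le C\beta(M^{-1/2}+C|g|)+CM^{-1/2}.
\end{align*}
Cover $[0,1]$ by consecutive intervals of this kind, replacing $g$ each time by the current point $e^{-tX}g$. Let $|g|\to0$ and then $M\to\infty$, and use \eqref{eq:hyper}.
\end{proof}

A \emph{Pisot number} is a real algebraic integer $\theta>1$ whose other conjugates lie in the open unit disc. The integers $2,3,\dots$ are included. Write $\|y\|$ for the distance from $y\in\R$ to $\Z$. Pisot's theorem \cite[Chapter I]{Salem} states that if $\theta>1$ and $\sum_n\|\alpha\theta^n\|^2<\infty$ for some $\alpha\ne0$, then $\theta$ is a Pisot number.

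\begin{theorem}\label{thm:error}
Let $F$ satisfy (A1) and (A2), and let $P$ be a template.
\begin{enumerate}
\item[(i)] $\int_0^1e_P(e^{-t}g)\,dt\to0$ as $|g|\to0$.
\item[(ii)] If $F$ is non-arithmetic, then $e_P(g)\to0$ as $|g|\to0$.
\item[(iii)] The conclusion of (ii) also holds if $F$ is arithmetic, has a finite rotation group, and none of the numbers $h^{-n}$, $n\in\N$, is a Pisot number.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E=g^{-1}F-P-[0,1)^d$ and $E^\pm=g^{-1}F-B_P^{\pm\eta}$. Let $\psi$ be a smooth probability density supported in $(-\eta/2,\eta/2)^d$. Then $\Ind_{E^-}*\psi\le\Ind_E\le\Ind_{E^+}*\psi$. Summing over $\Z^d+u$ and using Poisson's formula and \eqref{eq:kneser}, we obtain
\[
e_P(g)\le C\eta+\sum_{k\ne0}|\widehat\psi(k)|\big(|\Theta^+_k(g)|+|\Theta^-_k(g)|\big),
\]
where $\Theta_k^\pm$ is formed with $B_P^{\pm\eta}$. The $\Theta_k^\pm$ are bounded uniformly in $k$, and $\widehat\psi$ is summable. So (i) follows from Lemma~\ref{lem:average} with $X=I$. For (ii) and (iii) it suffices to prove that $\Theta_k(g)\to0$ for each block set and each $k\ne0$.

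(ii) Write $g=g_0R$ with $g_0\in G$ and $R\in\mathrm O(d)$. For fixed $L$, the functions $x\mapsto|\Theta_k(xR)|$ are equicontinuous on compact subsets of $G$. By \eqref{eq:rec} and Lemma~\ref{lem:renewal},
\[
\limsup_{|g|\to0}|\Theta_k(g)|\le\sup_R\int_{1\le L|x|\le1/r_{\min}}|\Theta_k(xR)|\,m_G(dx)+CL^{-\gamma}.
\]
Choose $X$ with $X-I$ skew-symmetric and $\{e^{tX}\}\subset G$. By the invariance of $m_G$, the integral is at most
\[
\int_{1\le L|x|\le e/r_{\min}}\int_0^1|\Theta_k(e^{-tX}xR)|\,dt\,m_G(dx).
\]
The Haar measure of the domain does not depend on $L$. By Lemma~\ref{lem:average}, this expression tends to zero as $L\to\infty$, uniformly in $R$.

(iii) Let $m$ be the order of the rotation group. The dilations $h^{mj}I$, $j\in\Z$, form a subgroup of finite index in $G$, and they are of the form $A_w$ for all large $j$. Each of its cosets contains some $A_w$. Hence every element of $G$ with sufficiently small ratio is of the form $A_w$.

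If $A_w$ and $A_{w'}$ are dilations and $S_w,S_{w'}$ have the fixed points $p,p'$, then $S_{ww'}-S_{w'w}$ is the constant $(1-r_w)(1-r_{w'})(p-p')$. Such fixed points are dense in $F$. By (A2) there are thus words $a_j,a'_j$ such that the differences $S_{a_j}-S_{a'_j}$, $j=1,\dots,d$, are constant vectors $v_j$ forming a basis of $\R^d$.

Put $\theta=h^{-mq}$, with $q\in\N$ so large that $r_{a_j}>\theta^{-1/2}$ for all $j$, that $\theta^{-1/2}<r_{\min}$, and that all elements of $G$ with ratio below $\theta^{-1/2}/r_{\min}$ are of the form $A_w$. For $n\ge0$ and $g'$ in the compact set $K=\{r_{\min}/\theta\le|g'|\le1\}$, let
\[
G_n=\{x\in G:1\le\theta^{n+1/2}|x|<1/r_{\min}\},\qquad \sigma_n(g')=\max_{x\in G_n}|\Theta_k(xg')| .
\]
Every $g$ with small ratio lies in some $G_nK$. So we must show that $\sigma_n\to0$ uniformly on $K$.

Let $x\in G_n$ with $n\ge1$, and apply \eqref{eq:rec} to $g=xg'$ with $L=\theta^{n-1/2}/|g'|$. All elements $A_w^{-1}x$ that occur lie in $G_{n-1}$. Choose a word $v$ with $A_v=\theta^nx$, and fix $j$. The words of $\Sigma(L|g|)$ beginning with $va_j$ are paired with those beginning with $va_j'$. The two words of a pair have the same linear part. Their phases differ by $2\pi\theta^n\alpha_j$, where $\alpha_j=\langle k,g'^{-1}v_j\rangle$. The total weight of the pairs is $2r_v^sr_{a_j}^s\ge c$. Since $|1+e^{2\pi iy}|\le2(1-\|y\|^2)$, we get
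\[
\sigma_n(g')\le\big(1-c\|\theta^n\alpha_j\|^2\big)\sigma_{n-1}(g')+C\theta^{-\gamma n}.
\]
Therefore, for $n\ge n_1>n_0$,
\[
\sigma_n(g')\le C\prod_{n_0<l\le n_1}\big(1-c\|\theta^l\alpha_j\|^2\big)+C\theta^{-\gamma n_0}.
\]
For each $g'$, some $\alpha_j$ is non-zero. By Pisot's theorem, the right-hand side can be made arbitrarily small by choosing first $n_0$ and then $n_1$. It is continuous in $g'$, so compactness of $K$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:limit}
Let $F$ satisfy (A1) and (A2), and suppose that $G$ contains all dilations. This holds, for instance, if $F$ is non-arithmetic with a finite rotation group. Then, for every template $P$ and every $R\in\mathrm O(d)$, the rescaled count $\delta^sN_P(\delta R,u)$ converges as $\delta\searrow0$, uniformly in $u$, to a limit in $(0,\infty)$ that does not depend on $u$.
\end{corollary}

\begin{proof}
For $B=B_P$ we have $\Theta_0=M_P$. Apply \eqref{eq:rec} to $g=\delta R$, and Lemma~\ref{lem:renewal} to $\delta I\in G$ and $\phi(x)=M_P(xR)$. The upper and lower limits of $M_P(\delta R)$ then differ by at most $CL^{-\gamma}$, for every $L$. Now use \eqref{eq:nu} and Theorem~\ref{thm:error}(ii).
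\end{proof}

For these sets, the ratio of the box counts at the pixel sizes $\delta$ and $2\delta$ tends to $2^s$. So two scales suffice to estimate the dimension consistently.

\subsection{Arithmeticity and the seasonal part}

\paragraph{Views through a window.}
Let $D=(0,1)^d$, and let $\cF$ be the space of non-empty relatively closed subsets of $D$ with the Fell topology. It is locally compact. For compact $B\subset D$ the set $\cF_B=\{Z\in\cF:Z\cap B\ne\emptyset\}$ is compact, and a finite measure on $\cF$ is determined by its values on these sets, see \cite{Matheron} or \cite[Chapter 2]{SW}. By approximation from outside, it is enough to know the values for the sets $B=B_P/m\subset D$ with $m\in\N$.

Let $\Lambda_g$ be the image of $|g|^s\vol$ under $x\mapsto(g^{-1}F-x)\cap D$, restricted to $\cF$. Its mass is bounded for $|g|\le1$. For $B=B_P/m\subset D$,
\begin{equation}\label{eq:hit}
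\Lambda_g(\cF_B)=|g|^s\,\vol(g^{-1}F-B)=m^{s-d}M_P(g/m).
\end{equation}
For $J\subset\GG$, a \emph{$J$-view} of $F$ is a non-empty set $f^{-1}(F)\cap D$, where $f$ is a similarity with linear part in $J$. A limit of views at ever smaller scales need not be a view. The next lemma shows that such new sets carry no mass in the limit.

\begin{lemma}\label{lem:views}
Let $J\subset\GG$ be closed with $GJ=J$. Let $\pi_n$ be probability measures on $J\cap\{|g|\le1\}$ with $\pi_n\{|g|>\eta\}\to0$ for every $\eta>0$. Then a subsequence of $\Lambda_n:=\int\Lambda_g\,\pi_n(dg)$ converges vaguely to a non-zero finite measure $\Lambda$ that is concentrated on the $J$-views of $F$. Along this subsequence, $\Lambda_n(\cF_B)\to\Lambda(\cF_B)$ for all block sets $B\subset D$.
\end{lemma}

\begin{proof}
The masses are bounded, so there is a vaguely convergent subsequence. The compact set $\cF_B$ lies in the interior of $\cF_{B^{+\eta}}$. The last assertion therefore follows from \eqref{eq:kneser}, and $\Lambda\ne0$ by \eqref{eq:nu}.

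Apply Lemma~\ref{lem:split} with $B=D$. Outside a set of volume $CL^{-\gamma}|g|^{-s}$, each $x\in g^{-1}F-D$ lies in $g^{-1}S_wF-D$ for exactly one $w\in\Sigma(L|g|)$. For such $x$,
\[
(g^{-1}F-x)\cap D=f^{-1}(F)\cap D,\qquad f(y):=S_w^{-1}\big(g(x+y)\big).
\]
Here $f$ has linear part in $J$, satisfies $1\le L|f|\le1/r_{\min}$, and $f(\overline D)$ meets $F$. The similarities with these three properties form a compact set, and $f\mapsto f^{-1}(F)\cap D$ is continuous as a map into $\cF\cup\{\emptyset\}$. The corresponding views thus form a closed subset of $\cF$. Its open complement has $\Lambda_g$-measure at most $CL^{-\gamma}$ whenever $g\in J$ and $L|g|<1$. The same bound holds for $\Lambda$, and we let $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:fill}
Let $F$ and $F'$ satisfy (A1) and have the same dimension $s$. Let $f$ be a similarity with $fF\subset F'$. For every $\eta>0$ there are finitely many maps $f_j=S'_{w_j}f$ such that the sets $f_jF\subset F'$ are pairwise disjoint and
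\[
\sum_j|f_j|^s\,\cH^s(F)\ge(1-\eta)\,\cH^s(F').
\]
\end{lemma}

\begin{proof}
Every ball of radius $r\le1$ centred in $F'$ contains a set $S'_wfF$ of measure at least $cr^s$. By Vitali's covering lemma, every relatively open subset of $F'$ therefore contains finitely many disjoint such sets that fill a fixed proportion of its measure. What remains is again relatively open, and we iterate.
\end{proof}

For small $\delta$ the sets $f_jF-\delta RB_P$ are still disjoint. If $p'_P$ denotes the seasonal part of $F'$, this gives
\begin{equation}\label{eq:fill}
p'_P(\delta)\ge\sum_j|f_j|^s\,p_P(\delta/|f_j|)-o(1)\qquad\text{as }\delta\searrow0 .
\end{equation}

\begin{theorem}\label{thm:season}
Let $F$ satisfy (A1) and (A2).
\begin{enumerate}
\item[(i)] If $F$ is arithmetic, then
\[
\{t>0:\ p_P(t\,\cdot\,)=p_P\text{ for all templates }P\}=\Gamma^*,
\]
and $\Gamma^*=h^{\Z/q}$ for some $q\in\N$. In particular, some $p_P$ is not constant.
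\item[(ii)] Suppose either that $F$ is arithmetic, or that $F$ contains no line segment and $G$ does not contain all dilations. Then for every $R\in\mathrm O(d)$ there is a template $P$ such that $\delta^sN_P(\delta R,u_\delta)$ has no limit as $\delta\searrow0$, however the positions $u_\delta$ are chosen.
\end{enumerate}
\end{theorem}

\begin{proof}
Observe that if two views $f^{-1}(F)\cap D$ and $f'^{-1}(F)\cap D$ coincide, then $f'f^{-1}$ is a local symmetry on $f(D)$.

(i) The form of $\Gamma^*$ follows from Proposition~\ref{prop:sym}. For $t>0$, apply Lemma~\ref{lem:views} to $J_t=\{g:|g|\in t\Gamma\}$ and the uniform distributions on $th^n\mathrm O(d)$. By \eqref{eq:season} and \eqref{eq:hit}, the limit $\Lambda^t$ satisfies $\Lambda^t(\cF_B)=m^{s-d}p_P(t/m)$ for $B=B_P/m\subset D$. If $t$ is a period of all $p_P$, then $\Lambda^t=\Lambda^1$. Some $J_t$-view is then a $J_1$-view, and so $t\in\Gamma^*$.

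Conversely, let $t\in\Gamma^*$. There is a local symmetry with ratio in $t\Gamma$. Composing it with a suitable $S_w$, we obtain $f$ with $fF\subset F$ and $|f|\in t\Gamma$. Lemma~\ref{lem:fill} and \eqref{eq:fill}, with $F'=F$, give $p_P\ge p_P(\,\cdot\,/t)$. Both sides are continuous and have the same logarithmic mean over a period, so they are equal.

(ii) Suppose that $M_P(\delta R)$ converges for every $P$. Choose powers $x_n$ of $A_1$ with $|x_n|\to0$ and $x_n/|x_n|\to I$. For $t>0$, apply Lemma~\ref{lem:views} to $J=tGR$ and the point masses at $tx_nR$. By \eqref{eq:nu} and \eqref{eq:hit}, the limit measure does not depend on $t$. Hence, for every $t>0$, there is a local symmetry with linear part in $tG$.

If $F$ is arithmetic, this gives $\Gamma^*=(0,\infty)$. In the other case, the dilations in $G$ form a proper closed subgroup of $(0,\infty)$, which is countable. There are then uncountably many disjoint cosets $tG$, and so uncountably many local symmetries. Both conclusions contradict Proposition~\ref{prop:sym}.

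Thus $M_P(\delta R)$ diverges for some $P$. Put $P_m=mP+\{0,\dots,m-1\}^d$. The count $N_{P_m}(g,u)$ is the number of points of $\Z^d+u$ in $g^{-1}F-mP-[0,m)^d$. It lies between the volumes of the sets $g^{-1}F-mB_P^{\mp2/m}$. By \eqref{eq:kneser},
\[
m^{s-d}\delta^sN_{P_m}(\delta R,u)=M_P(m\delta R)+O(1/m),
\]
uniformly in $u$ and $\delta\le1/m$. So $P_m$ has the required property for large $m$.
\end{proof}

Together with \eqref{eq:season} and Corollary~\ref{cor:limit}, this proves the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $F$ satisfy (A1) and (A2).
\begin{enumerate}
\item[(i)] The mean counts $M_P^\iso(\delta)$ converge for all $P$ if and only if $F$ is non-arithmetic.
\item[(ii)] Suppose that $F$ has a finite rotation group or contains no line segment, and fix $R$ and $u$. Then $\delta^sN_P(\delta R,u)$ converges for all $P$ if and only if $G$ contains all dilations. For a finite rotation group, this means that $F$ is non-arithmetic.
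\end{enumerate}
\end{corollary}

\paragraph{Convex structuring elements.}
Theorem~\ref{thm:season} gives no information on the shape of the template. Under an additional condition, which is easy to check in examples, the oscillation is visible with almost round convex bodies.

\begin{theorem}\label{thm:convex}
Let $F$ be arithmetic and satisfy (A1) and (A2). Suppose that some closed ball in $W$ has no point of $F$ in its interior and $d+1$ affinely independent points of $F$ on its boundary. Then there are smooth convex bodies $B$, arbitrarily $C^\infty$-close to the unit ball, for which $\eps^{s-d}\vol(F-\eps B)$ has no limit as $\eps\searrow0$.
\end{theorem}

\begin{proof}
Let $t_0$ be the radius of the given ball and $y_0,\dots,y_d\in S^{d-1}$ the directions of the contact points. Choose smooth functions $\phi_i:S^{d-1}\to[0,1]$ with small disjoint supports and $\phi_i=1$ near $y_i$. For $J\subset\{0,\dots,d\}$ and small $\kappa>0$, let $B_J$ be the convex body with radial function $1+\kappa\sum_{i\in J}\phi_i$. Let $E(t,R)$ be the set of $x$ for which $F$ misses $x+tB_\emptyset$ but meets $x+tRB_{\{i\}}$ for every $i$. By inclusion and exclusion,
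\[
\Psi(t):=t^{s-d}\int\vol(E(t,R))\,dR=\sum_J(-1)^{\#J+1}\,t^{s-d}\int\vol(F-tRB_J)\,dR .
\]
By dominated convergence, it suffices to show that $\Psi$ has no limit when $\kappa$ is small. One of the bodies $RB_J$ will then do. The constants below do not depend on $\kappa$.

For large $n$, the discrete renewal theorem provides at least $ch^{-ns}$ words with $r_w=h^n$. The images of the given ball under these $S_w$ are disjoint, and their interiors miss $F$ by \eqref{eq:local}. Let $t_n=(1-\kappa/2)h^nt_0$. If $R$ lies within a small fixed distance of $A_w/r_w$, then all points within $\kappa t_n/8$ of the centre of the image belong to $E(t_n,R)$. Hence
\begin{equation}\label{eq:spike}
\Psi(t_n)\ge c\kappa^d .
\end{equation}

Now let $x\in E(t,R)$ and $x'\in E(t',R)$, where $t,t'\in[\tau,2\tau]$ and $|x-x'|\le c_0\tau$. Then $|t-t'|\le|x-x'|+2\kappa\tau$. Choose $z_i\in F\cap(x+tRB_{\{i\}})$, and $z_i'$ likewise. If the supports of the $\phi_i$, the constant $c_0$ and $\kappa$ are small enough, the simplices spanned by the $z_i$ and by the $z_i'$ contain a common ball of radius $c_0\tau$. Consider the function
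\[
\varphi(x)=|x|^2-d(x,F)^2=\max_{z\in F}\big(2\langle x,z\rangle-|z|^2\big).
\]
Each $z_i$ attains this maximum up to $3\kappa t^2$. So $\varphi(x')-\varphi(x)\ge2\langle x'-x,z\rangle-3\kappa t^2$ for all $z$ in the first simplex. Adding the corresponding inequality for $z'$ in the second simplex gives $\langle x'-x,z-z'\rangle\le C\kappa\tau^2$. Taking $z,z'$ in the common ball, we find $|x-x'|\le C\kappa\tau$, and then $|t-t'|\le C\kappa\tau$.

Since $F_{3\tau}$ is covered by $C\tau^{-s}$ sets of diameter $c_0\tau$, it follows that $\int_\tau^{2\tau}\vol(E(t,R))\,dt\le C\tau^{-s}(\kappa\tau)^{d+1}$ for every $R$. Thus $\int_\tau^{2\tau}\Psi(t)\,dt/t\le C\kappa^{d+1}$ for all small $\tau$. For small $\kappa$, this bound and \eqref{eq:spike} show that $\Psi$ has no limit.
\end{proof}

\subsection{Classification by pixel contents}

\begin{theorem}\label{thm:class}
Let $F,F'\subset\R^d$ be self-similar sets satisfying (A1) and (A2). The following are equivalent.
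\begin{enumerate}
\item[(i)] There is an $a>0$ with $\aM_P(F')=a\,\aM_P(F)$ for all templates $P$.
\item[(ii)] There is a local similarity from $F$ to $F'$.
\item[(iii)] Each of the two sets contains a similar copy of the other.
\end{enumerate}
In this case the sets have the same dimension $s$, we have $a=\cH^s(F')/\cH^s(F)$, and the numbers $\log r_i$ span the same vector space over $\mathbb Q$ as the numbers $\log r'_j$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Replacing $B_P$ by $2B_P$ multiplies $\aM_P(F)$ by $2^{d-s}$. So the two dimensions agree. Apply Lemma~\ref{lem:views} to each set, with $J=\GG$. Under $\pi_n$, let $\log|g|$ be uniform on $[-n,0]$ and let $g/|g|$ be independent and uniform. By \eqref{eq:hit}, the limit for $F$ satisfies $\Lambda(\cF_B)=m^{s-d}\aM_P(F)$ for $B=B_P/m\subset D$, and similarly for $F'$. Hence $\Lambda'=a\Lambda\ne0$. Some view $f^{-1}(F)\cap D$ therefore equals a view $f'^{-1}(F')\cap D$, and $f'f^{-1}$ is a local similarity.

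(ii)$\Rightarrow$(iii). Every non-empty relatively open subset of a self-similar set contains a similar copy of the whole set.

(iii)$\Rightarrow$(i). The dimensions agree. Take logarithmic averages in \eqref{eq:fill} and use Lemma~\ref{lem:fill}. This gives $\aM_P(F')/\cH^s(F')\ge\aM_P(F)/\cH^s(F)$, and equality follows by symmetry.

Finally, (ii) provides a local similarity $\phi$ from $F'$ to $F$. After composing it with some $S'_w$, we may assume that it is a local similarity on the open set $W'$ of $F'$. Then $\phi S'_j\phi^{-1}$ is a local symmetry of $F$ with ratio $r_j'$. By Proposition~\ref{prop:sym}, a positive power of $r'_j$ lies in $\Gamma$. The same holds with the roles exchanged.
\end{proof}

\subsection{Estimation from a single image}

Suppose that we observe $F$ on one grid with pixel size $\delta<1$. Let $\tilde F$ be the union of the closed black pixels, and put $T=|\log\delta|$. As in the sausage method, we form the data
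\[
y(x):=\log\Big(e^{dx}\int\vol\big(\tilde F-e^{-x}RB_P\big)\,dR\Big),\qquad 0\le x\le T .
\]
Let $\hat s:=12T^{-3}\int_0^T(x-T/2)\,y(x)\,dx$ be the least squares slope, and set
\[
\hat c_P(\omega):=\frac1T\int_0^Te^{y(x)-\hat sx}\,e^{-i\omega x}\,dx,\qquad\omega\in\R .
\]
Thus $|\hat c_P|^2$ is a normalized periodogram of the data after removal of the trend.

\begin{theorem}\label{thm:est}
Let $F$ satisfy (A1) and (A2). As $\delta\searrow0$, uniformly in the position and orientation of the grid, $\hat s-s=o(1/T)$ and $\hat c_P(0)\to\aM_P(F)$. For each $\omega\ne0$, $\hat c_P(\omega)$ converges. The limit is non-zero for some $P$ and some $\omega\ne0$ if and only if $F$ is arithmetic.
\end{theorem}

\begin{proof}
We have $F\subset\tilde F\subset F_{\sqrt d\,\delta}$. By Kneser's inequality and \eqref{eq:season},
\[
y(x)=sx+\log p_P(e^{-x})+\rho(x)+O(e^{x-T}),
\]
where $\rho$ is bounded, does not depend on the grid, and tends to zero as $x\to\infty$. Integrated against $x-T/2$, the periodic term and the last term contribute $O(T)$, and $\rho$ contributes $o(T^2)$. Hence $\hat s-s=o(1/T)$. It follows that $\hat c_P(\omega)$ tends to the mean value of $p_P(e^{-x})e^{-i\omega x}$. For $\omega=0$ this is $\aM_P(F)$. The other means all vanish if and only if $p_P$ is constant, and Theorem~\ref{thm:season}(i) completes the proof.
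\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[The position of the grid can matter]\rm
Let $F\subset[0,1]^2$ be the Sierpi\'nski carpet, for which $1/h=3$ is a Pisot number. Take $\delta=3^{-n}/4$ and $u=(t,t)$ with $0<t<1$, and measure lengths in pixels. The outer square and all holes of side at least $4$ have integer corners. Their contribution to the box count does not depend on $t$. Holes of side less than $1$ contain no pixel. There remain $8^n$ holes, each an integer translate of $(4/3,8/3)^2$. Such a hole contains one pixel for $t=1/2$ and none for $t=1/4$. The two box counts therefore differ by $8^n=4^{-s}\delta^{-s}$. So the Pisot condition in Theorem~\ref{thm:error}(iii) cannot be dropped.
\end{example}

\begin{example}[Oscillation for a non-arithmetic set]\rm
In $\mathbb C$, let $S_1(z)=e^{-2(1+i)}z$ and $S_2(z)=e^{-2\sqrt2(1+i)}z+1$. These maps send the disc $\{|z|\le6/5\}$ to disjoint subdiscs. The attractor is a non-arithmetic Cantor set satisfying (A1) and (A2). Here $G$ consists of the multiplications by $e^{t(1+i)}$, $t\in\R$, and does not contain all dilations. By Corollary~\ref{cor:dichotomy}, for each fixed orientation of the grid some rescaled pixel count diverges, although all the averages $M_P^\iso$ converge.
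\end{example}

\begin{example}[Fractal curvatures do not classify]\rm
Divide the unit square into $5\times5$ cells, indexed by $\{0,\dots,4\}^2$. Let $F$ be the carpet obtained by omitting the cells $(1,1)$ and $(3,3)$ at every step. Let $F'$ be obtained by omitting $(1,2)$ and $(3,2)$. Both sets have $2\cdot23^{n-1}$ square holes of side $5^{-n}$ for each $n\ge1$. So $F_\eps$ and $F'_\eps$ have the same area, boundary length and Euler characteristic for every $\eps>0$.

In $F'$, each hole has a congruent hole whose centre is two side lengths away. In $F$, the centres of congruent holes are at least $2\sqrt2$ side lengths apart. Hence there is no local similarity between the two sets. By Theorem~\ref{thm:class}, their pixel contents are not even proportional.
\end{example}

\begin{example}[Empty balls]\rm
The hypothesis of Theorem~\ref{thm:convex} holds for the Sierpi\'nski gasket and carpet, with the disc inscribed in the central hole. For the Menger sponge in $[0,1]^3$, take the ball of radius $\sqrt2/6$ about the centre. It touches the sponge at the twelve edge midpoints of the central cube.
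\end{example}

\section{Summary and outlook}\label{sec:outlook}

For self-similar sets satisfying (A1) and (A2), the pixel counts averaged over grid placements decide whether the set is arithmetic, and their averages over scales determine it up to local similarity. These averages can be estimated from a single image as the resolution increases. For non-arithmetic sets, the position of the grid has no effect on the leading term, even at a fixed pixel radius.

Several questions remain. Theorems~\ref{thm:season} and~\ref{thm:class} use all templates, and they give no bound on the size of the template needed for a particular set or pair of sets. They do not show that the Euclidean parallel volume, or the box count alone, must oscillate. We have not determined whether the hypothesis on empty balls can be removed from Theorem~\ref{thm:convex}. Nor have we characterized the arithmetic sets for which the position of the grid affects the leading term. Finally, our convergence results come without explicit rates, which would be needed to turn the estimators into tests at a finite resolution.

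\begin{thebibliography}{99}
\bibitem{EKM} M.~Elekes, T.~Keleti and A.~M\'ath\'e, \emph{Self-similar and self-affine sets: measure of the intersection of two copies}, Ergodic Theory Dynam. Systems \textbf{30} (2010), 399--440.
\bibitem{Feller} W.~Feller, \emph{An introduction to probability theory and its applications}, vol.~II, 2nd ed., Wiley, 1971.
\bibitem{FW} D.-J.~Feng and Y.~Wang, \emph{On the structures of generating iterated function systems of Cantor sets}, Adv. Math. \textbf{222} (2009), 1964--1981.
\bibitem{FL1} U.~Freiberg and J.~Lippold, \emph{A family of non Minkowski measurable fractals in $\R^2$}, arXiv:2506.02640.
\bibitem{FL2} U.~Freiberg and J.~Lippold, \emph{The regular $n$-flake dust in $\R^2$ is not Minkowski measurable}, arXiv:2607.00690.
\bibitem{Gatzouras} D.~Gatzouras, \emph{Lacunarity of self-similar and stochastically self-similar sets}, Trans. Amer. Math. Soc. \textbf{352} (2000), 1953--1983.
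\bibitem{Graf} S.~Graf, \emph{On Bandt's tangential distribution for self-similar measures}, Monatsh. Math. \textbf{120} (1995), 223--246.
\bibitem{Hochman} M.~Hochman, \emph{Geometric rigidity of $\times m$ invariant measures}, J. Eur. Math. Soc. \textbf{14} (2012), 1539--1563.
\bibitem{Hutchinson} J.~E.~Hutchinson, \emph{Fractals and self-similarity}, Indiana Univ. Math. J. \textbf{30} (1981), 713--747.
\bibitem{KPW} S.~Kombrink, E.~P.~J.~Pearse and S.~Winter, \emph{Lattice-type self-similar sets with pluriphase generators fail to be Minkowski measurable}, Math. Z. \textbf{283} (2016), 1049--1070.
\bibitem{KW} S.~Kombrink and S.~Winter, \emph{Lattice self-similar sets on the real line are not Minkowski measurable}, Ergodic Theory Dynam. Systems \textbf{40} (2020), 221--232.
\bibitem{Lalley} S.~P.~Lalley, \emph{The packing and covering functions of some self-similar fractals}, Indiana Univ. Math. J. \textbf{37} (1988), 699--710.
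\bibitem{Lapidus} M.~L.~Lapidus, \emph{Vibrations of fractal drums, the Riemann hypothesis, waves in fractal media and the Weyl--Berry conjecture}, Pitman Res. Notes Math. Ser. \textbf{289}, Longman, 1993, 126--209.
\bibitem{LS} J.~Li and T.~Sahlsten, \emph{Trigonometric series and self-similar sets}, J. Eur. Math. Soc. \textbf{24} (2022), 341--368.
\bibitem{Matheron} G.~Matheron, \emph{Random sets and integral geometry}, Wiley, 1975.
\bibitem{Rapaport} A.~Rapaport, \emph{On the Rajchman property for self-similar measures on $\R^d$}, Adv. Math. \textbf{403} (2022), 108375.
\bibitem{Salem} R.~Salem, \emph{Algebraic numbers and Fourier analysis}, Heath, 1963.
\bibitem{Schief} A.~Schief, \emph{Separation properties for self-similar sets}, Proc. Amer. Math. Soc. \textbf{122} (1994), 111--115.
\bibitem{SW} R.~Schneider and W.~Weil, \emph{Stochastic and integral geometry}, Springer, 2008.
\bibitem{SSW} E.~Spodarev, P.~Straka and S.~Winter, \emph{Estimation of fractal dimension and fractal curvatures from digital images}, arXiv:1408.6333.
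\bibitem{Svane} A.~M.~Svane, \emph{On multigrid convergence of local algorithms for intrinsic volumes}, arXiv:1310.1783.
\bibitem{Winter} S.~Winter, \emph{Curvature measures and fractals}, Dissertationes Math. \textbf{453} (2008), 1--66.
\end{thebibliography}
\end{document}
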